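\documentclass[10pt,reqno]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{Sharp Convergence Orders Of The Crouzeix-Raviart Method For Constrained
Dirichlet Boundary Control On Shape Regular Meshes Of Convex Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article determines how fast the Crouzeix-Raviart method with piecewise constant controls converges for the box constrained $L_2$ Dirichlet boundary control problem on a convex polygon, when the meshes satisfy only a minimum angle condition. Zero is assumed to lie strictly between the control bounds. If the adjoint state belongs to $W^{2,p}$, $2\le p\le\infty$, the control error is $O(h^{1/2-1/p})$, where $h$ is the largest element diameter. We construct meshes showing that this exponent cannot be raised for any $p$. On one shape regular family, a problem with $C^\infty$ data and solution has control and state errors of exact order $h^{1/2}$, and the $H^{1/2}$ norm of the enriched discrete control blows up. For square integrable data, no positive order is valid for all shape regular families. Hence the error estimate and the energy bound stated by Chowdhury and Garg need a further hypothesis on the mesh. We prove both when all boundary edges have length comparable to $h$, and we find the sharp exponent in the intermediate cases. The minimum angle in the examples is independent of $h$, but it is small and depends on the exponent to be attained.
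\end{abstract}
\noindent
{\small{\bf Keywords:} Dirichlet boundary control, Crouzeix-Raviart element, Lower bounds, Locally refined meshes, Control constraints}\\
{\small{\bf AMS subject classification:} 65N30, 65N15, 65N50, 49M25}

\section{Introduction}

Let $\O\subset\mathbb{R}^2$ be a bounded convex polygon with boundary $\Gamma$. Given $f,y_d\in L_2(\O)$, $\alpha>0$ and real numbers $u_a<0<u_b$, we study the problem of minimizing
\begin{align}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds
\end{align}
over $u\in U_{ad}:=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$, where $y$ is the ultra weak solution of
\begin{align}\label{state}
-\Delta y=f\quad\text{in }\O,\qquad y=u\quad\text{on }\Gamma.
\end{align}
We write $\bar u$, $\bar y$ and $\theta$ for the optimal control, state and adjoint state.

For conforming linear elements on quasi-uniform meshes, error estimates were obtained in \cite{CR06,MRV} and improved in \cite{AMPR}; convex polyhedra are treated in \cite{PV}. In the unconstrained case, the order in terms of the largest diameter $h$ doubles on meshes that are graded by a prescribed law, with boundary edges of length $h^2$ \cite{PW}. Chowdhury and Garg \cite{CG} combine Crouzeix-Raviart states with piecewise constant controls $u_h$. They penalize the enriched control $\tilde P_1u_h$, which is the continuous piecewise linear function with edge means $u_h$. Their mesh hypotheses are a minimum angle condition and an odd number of boundary edges. Under these hypotheses they state that
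\begin{align}\label{claims}
\|\bar u-\bar u_h\|_{L_2(\Gamma)}\le Ch^{1/2},\qquad \|\tilde P_1\bar u_h\|_{H^{1/2}(\Gamma)}\le C.
\end{align}
Chowdhury and Shallu \cite{CS} study the variant in which $u_h$ itself is penalized, again with the minimum angle condition as the standing assumption.

One may hope to improve the order in \eqref{claims} for smoother data, as on quasi-uniform meshes. In this article we show that this is impossible under the same mesh hypotheses, and that \eqref{claims} itself fails in this generality. Let $h_\Gamma$ be the length of the shortest boundary edge. The following results hold on every convex polygon, and the error bounds apply to both methods.
\begin{itemize}
\item If $\theta\in W^{2,p}(\O)$, $2\le p\le\infty$, then on every shape regular mesh
\begin{align}\label{intro:upper}
\|\bar u-\bar u_h\|_{L_2(\Gamma)}+\|\bar y-\bar y_h\|_{L_2(\O)}
\le Ch^{1/2-1/p}\min\big\{1,\;c_p(h)h^{1/2}+h\,h_\Gamma^{-1/2}\big\},
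\end{align}
where $c_p(h):=1$ for $p<\infty$ and $c_\infty(h):=1+|\ln h|$. The methods always converge, and \eqref{claims} holds if $h_\Gamma\ge ch$ (Theorem \ref{thm:upper}).
\item There are a shape regular family and fixed $C^\infty$ data, with $C^\infty$ solution, for which both errors in \eqref{intro:upper} are of exact order $h^{1/2}$ and $\|\tilde P_1\bar u_h\|_{H^{1/2}(\Gamma)}\ge ch^{-1/2}$ (Theorem \ref{thm:smooth}).
\item For every $2<p<\infty$, the order $1/2-1/p$ is the sharp order on some shape regular family. For $L_2$ data, every number in $(0,1/2)$ is the sharp order on some shape regular family (Theorem \ref{thm:rough}). The dependence on $h_\Gamma$ in \eqref{intro:upper} is also sharp up to an arbitrarily small power of $h$ (Remark \ref{rem:final}).
\end{itemize}
The examples arise from a quasi-uniform mesh by subdividing one row of triangles along the boundary. For the smooth problem, this refinement turns an error $O(h|\ln h|)$ into an error of order $h^{1/2}$.

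The main ingredient is a triangulation of a single triangle which concentrates a fixed fraction of the energy of a discrete harmonic function in a thin layer along its base (Lemma \ref{lem:amp}). Inserting it repeatedly into itself creates no new angles. On the resulting mesh, a rapidly oscillating control produces, outside the refined row, exactly the same discrete state as a large multiple of a coarse control (Theorem \ref{thm:identity}). The discrete minimizer exploits this identity.

It is known that nearly flat triangles force piecewise linear functions to be almost affine along segments. This is behind the lower bounds on degenerating meshes in \cite{BA,Ku}; see \cite{Os} for the nonconforming element. Loss of stability through strong grading is known for the $L_2$ projection \cite{CT}. We also use the discrete Helmholtz decomposition of \cite{AF}. The upper bound follows the pattern of \cite[Theorem 3.2]{AMPR}, with a local energy estimate in the spirit of \cite{DGS} and boundary strips as in \cite{PW}. To our knowledge, the construction, the lower bounds and the estimate \eqref{intro:upper} are new.

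\section{Continuous Problem}

The inner product and norm of $L_2(\O)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. The inner product of $L_2(\Gamma)$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_A$ is the $L_2$ norm on any other set $A$. Let $X:=H^2(\O)\cap H^1_0(\O)$. By \cite{Gr} and \cite[Lemma A.2]{CMR},
\begin{align*}
\|\phi\|_{H^2(\O)}+\|\partial_n\phi\|_{H^{1/2}(\Gamma)}\le C\|\Delta\phi\|\quad\forall~\phi\in X.
\end{align*}
The harmonic extension $Su\in L_2(\O)$ of $u\in L_2(\Gamma)$ is defined by
\begin{align}\label{ultra}
(Su,\Delta\phi)=\langle u,\partial_n\phi\rangle\quad\forall~\phi\in X.
\end{align}
It satisfies $\|Su\|\le C\|u\|_\Gamma$ and $\|\nabla Su\|\le C\|u\|_{H^{1/2}(\Gamma)}$. The solution of \eqref{state} is $y_f+Su$, where $y_f\in X$ and $-\Delta y_f=f$.

\subsection{Optimality System}
Let $\Pi$ be the projection of $\mathbb{R}$ onto $[u_a,u_b]$. The unique solution of \eqref{cost}-\eqref{state} is characterized by
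\begin{align}\label{kkt}
\bar y=y_f+S\bar u,\qquad \theta\in X,\quad-\Delta\theta=\bar y-y_d,\qquad \bar u=\Pi(\partial_n\theta/\alpha);
\end{align}
see \cite[Lemma 1.1]{AMPR}, and note that sufficiency follows from convexity. In particular, $\|\bar u\|_{H^{1/2}(\Gamma)}\le C\|\theta\|_{H^2(\O)}$.

\begin{remark}\label{rem:data}
Put $u_0:=\min\{-u_a,u_b\}$. Suppose that $f\in L_2(\O)$, $\theta\in X$ and
\begin{align}\label{inactive}
|\partial_n\theta|\le\alpha u_0/2\quad\text{on }\Gamma.
\end{align}
By \eqref{kkt}, the problem with $y_d:=y_f+S(\partial_n\theta/\alpha)+\Delta\theta$ has the adjoint state $\theta$ and the optimal control $\partial_n\theta/\alpha$.
\end{remark}

\subsection{Harmonic Extension Near the Boundary}
Let $d(x):=\operatorname{dist}(x,\Gamma)$ and $\O_t:=\{x\in\O:d(x)<t\}$, so that $|\O_t|\le Ct$. The next estimate is well known. We include a short proof for convex domains.

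\begin{lemma}\label{lem:strip}
For $u\in L_2(\Gamma)$ and $t>0$, we have $\|Su\|_{\O_t}\le t^{1/2}\|u\|_\Gamma$.
\end{lemma}
\begin{proof}
By density we may assume that $u$ is Lipschitz. The maximum principle gives $(Su)^2\le S(u^2)$. Let $\phi\in X$ solve $-\Delta\phi=1_{\O_t}$, and put $b(s):=\int_0^s(t-r)_+\,dr$. Since $d$ is concave and $|\nabla d|=1$, we have $-\Delta b(d)\ge-b''(d)=1_{\O_t}$ in the weak sense. Hence $0\le\phi\le b(d)\le td$, and $|\partial_n\phi|\le t$. By \eqref{ultra}, $\int_{\O_t}S(u^2)\,dx=-\langle u^2,\partial_n\phi\rangle\le t\|u\|_\Gamma^2$.
\end{proof}

\section{Preliminaries}

The notation for the discretization is as follows.
\begin{itemize}
\item $\cT_h$ is a conforming triangulation of $\O$ whose angles are at least $\rho>0$. A family is shape regular if $\rho$ is the same for all its members.
\item $h_T$ is the diameter of $T$, and $h:=\max_Th_T\le1$.
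\item $\cE_h^b$ is the set of boundary edges. An edge $e$ has length $h_e$ and midpoint $m_e$, and $h_\Gamma:=\min_{e\in\cE_h^b}h_e$.
\item $V_h$ is the Crouzeix-Raviart (CR) space of piecewise linear functions that are continuous at the midpoints of interior edges. $V_h^0$ is the subspace with zero values at the boundary midpoints.
\item Derivatives of CR functions are taken triangle by triangle, $a_{pw}(v,w):=\sum_T\int_T\nabla v\cdot\nabla w\,dx$ and $\|v\|_h^2:=a_{pw}(v,v)$.
\item $U_h$ and $V_1(\Gamma)$ are the spaces of piecewise constant and of continuous piecewise linear functions on $\cE_h^b$. $P_0$ is the $L_2(\Gamma)$ projection onto $U_h$.
\end{itemize}
We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ may depend on $\O$, $\rho$, $\alpha$, $p$ and the fixed parameters of the constructions, but not on $h$ or on the level $\ell$ introduced below.

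The interpolation $I_{CR}:H^1(\O)\to V_h$ preserves edge means, so $\nabla I_{CR}v|_T$ is the mean of $\nabla v$ over $T$. We use two further standard facts. The first is the discrete Friedrichs inequality $\|v\|\lesssim\|v\|_h$ on $V_h^0$ \cite{Br}. For the second, let $\phi\in X$ and $g=-\Delta\phi$, and let $\phi_h\in V_h^0$ be the CR approximation, defined by $a_{pw}(\phi_h,v)=(g,v)$ for all $v\in V_h^0$. Then \cite{CR73}
\begin{align}\label{CRest}
\|\phi-\phi_h\|+h\|\phi-\phi_h\|_h\lesssim h^2\|g\|.
\end{align}

\subsection{An Amplifying Triangulation}
Let $\hat T$ be the triangle with corners $(0,0)$, $(1,0)$ and $(0,1)$. Its horizontal side is called the base. A triangulation of $\hat T$ is called \emph{admissible} if each of the other two sides is a single edge.

\begin{lemma}\label{lem:amp}
There are absolute constants $0<c_0\le C_0$ such that, for every sufficiently large even integer $M$, there is an admissible triangulation $\cG$ of $\hat T$ with the following properties.
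\begin{enumerate}
\item[(i)] Its vertices on the base are $(i/M,0)$ with $0\le i\le M$, $i\ne M-1$. It contains the triangles $K_i:=M^{-1}((i,0)+\hat T)$, $1\le i\le M-3$.
\item[(ii)] For $0\le\beta\le1$ put
\begin{align*}
b_\beta(\psi,\varphi):=\int_{\hat T}\nabla\psi\cdot\nabla\varphi\,dx-(1-\beta)\sum_i\int_{K_i}\partial_2\psi\,\partial_2\varphi\,dx.
\end{align*}
Let $\psi$ minimize $b_\beta(\psi,\psi)$ among the continuous piecewise linear functions on $\cG$ that equal $x_2$ at the corners of $\hat T$. Then the slopes $w_i:=\partial_2\psi|_{K_i}$ satisfy
\begin{align}\label{gain}
\max_i|w_i|\le C_0M^{1/2},\qquad\Big(\frac1M\sum_iw_i^2\Big)^{1/2}\ge c_0M^{1/2}.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, we may work on the triangle with corners $P=(0,0)$, $Q=(M,0)$ and $O=(0,M)$. In Steps 1 to 4 we prove \eqref{gain} for functions that are constrained to be affine along certain segments. All constants in these steps are independent of $M$ and $\beta$. In Step 5 the constraints are replaced by thin triangles.

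\emph{Step 1: a triangulation with rods.} Put $I:=M-2$ and $\eta:=M^{-3/2}$, and define
\begin{gather*}
B_i=(i,0),\qquad A_i=(i,1),\qquad C_i=(i,1+\eta),\\
N_i^\pm=(i\pm\tfrac14,1+\eta),\qquad D_i=(i+\tfrac12,1+2\eta).
\end{gather*}
Let $E_i$ be the point of the line $OD_i$ at height $1+\eta$. For $1\le i<I$ it lies within $\eta$ of $(i+\frac12,1+\eta)$. We use the following triangles; see Figure \ref{fig}.
\begin{enumerate}
\item[(a)] Those joining $O$ to the segments of the polygonal line
\[
P,\,A_1,\,N_1^+,\,D_1,\,N_2^-,\,C_2,\,N_2^+,\,D_2,\,\dots,\,C_{I-1},\,N_{I-1}^+,\,D_{I-1},\,N_I^-,\,A_I,\,Q.
\]
\item[(b)] The thin triangles $N_i^\pm C_iA_i$ for $1<i<I$, and $N_i^+E_iD_i$, $N_{i+1}^-E_iD_i$ for $1\le i<I$.
\item[(c)] For $1\le i<I$, the triangle $K_i=B_iB_{i+1}A_i$ and those joining $B_{i+1}$ to the segments of the line $A_i,N_i^+,E_i,N_{i+1}^-,A_{i+1}$. In addition, $PB_1A_1$ and $B_IQA_I$.
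\end{enumerate}
The triangles (c) have diameter $\approx1$ and area $\approx1$. The union of the triangles other than the $K_i$ is connected and contains every vertex. Hence $\|\varphi\|_\beta:=b_\beta(\varphi,\varphi)^{1/2}$ is a norm on the continuous piecewise linear functions vanishing at $P,Q,O$, even for $\beta=0$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3]
\foreach \s in {0,1}{\begin{scope}[shift={(\s,0)}]
\fill[gray!20] (0,0)--(1,0)--(0,1)--cycle;
\draw (0,0)--(1,0)--(0,1) (1,0)--(.25,1.15) (1,0)--(.545,1.15) (1,0)--(.75,1.15);
\foreach \x in {0,.25,.75,1}{\draw (\x,1.15)--++(-.15,.5);}
\draw[very thick] (0,0)--(0,1.15)--(1,1.15)--(1,0)
 (0,1)--(.5,1.3)--(1,1) (.545,1.15)--++(-.15,.5);
\end{scope}}
\scriptsize
\node at (1,-.08){$B_i$}; \node at (2,-.08){$B_{i+1}$};
\node at (.92,.94){$A_i$}; \node at (1.06,1.22){$C_i$};
\node at (1.31,1.3){$N_i^+$}; \node at (.82,1.23){$N_i^-$};
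\node at (1.58,1.36){$D_i$}; \node at (1.5,1.07){$E_i$};
\node at (1.3,.3){$K_i$}; \node at (.9,1.73){towards $O$};
\end{tikzpicture}
\caption{Two cells of the triangulation, with $\eta$ exaggerated. The rods are drawn thick.}\label{fig}
\end{figure}

The following collinear triples, each listed as (end, middle, end), are called \emph{rods}:
\begin{gather*}
(A_i,N_i^+,D_i),\quad(D_i,N_{i+1}^-,A_{i+1}),\quad(N_i^+,E_i,N_{i+1}^-),\quad(O,D_i,E_i)\qquad(1\le i<I),\\
(N_i^-,C_i,N_i^+),\quad(C_i,A_i,B_i)\qquad(1<i<I).
\end{gather*}
Each rod consists of two interior edges. Different rods have no common edge and have different middle vertices. Let $W$ be the space of continuous piecewise linear functions that vanish at $P,Q,O$ and are affine along every rod.

\emph{Step 2: description of $W$.} For $\varphi\in W$ put $a_i:=\varphi(A_i)$ and $s_i:=\varphi(A_i)-\varphi(B_i)$, $1\le i\le I$. For $i<I$, let $\pi_i$ be the affine function that equals $\varphi$ at $O,A_i,A_{i+1}$. Then
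\begin{align}\label{gradpi}
\partial_1\pi_i=a_{i+1}-a_i,\qquad|\nabla\pi_i|\lesssim|a_{i+1}-a_i|+|a_i|/M.
\end{align}
Suppose that $\varphi-\pi_i$ has the value $c$ at $D_i$. The first three rods give it the value $c/2$ at $N_i^+$, $N_{i+1}^-$ and $E_i$. The fourth gives it the value $c|OE_i|/|OD_i|$ at $E_i$. Thus $c=0$, and $\varphi=\pi_i$ at these four vertices. The last two rods now give
\begin{align}\label{lever}
s_i=\frac{\varphi(C_i)-a_i}{\eta}=\frac{a_{i+1}-2a_i+a_{i-1}}{8\eta}+\frac{\partial_2\pi_{i-1}+\partial_2\pi_i}{2}\qquad(1<i<I).
\end{align}
Conversely, these formulas define an element of $W$ for any choice of $a_1,\dots,a_I,s_1,s_I$.

Let $\phi_i$ be the hat function of $B_i$, and put
\begin{align*}
\varphi^\circ:=\varphi+\sum_{i=1}^Is_i\phi_i,\qquad G(\varphi):=\max\{|a_1|,|a_I|,\max_i|\nabla\pi_i|\}.
\end{align*}
We claim that
\begin{align}\label{circ}
|\nabla\varphi^\circ|\lesssim G(\varphi)+|s_i|\ \text{ on }N_i^\pm C_iA_i,\qquad|\nabla\varphi^\circ|\lesssim G(\varphi)\ \text{ on all other triangles.}
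\end{align}
Since $\varphi^\circ(B_i)=a_i$, the vertex values of $\varphi^\circ$ on a triangle (c) differ by $O(G(\varphi))$. On the triangles (a) and (b) we have $\varphi^\circ=\varphi$. On those with vertex $C_i$, $\partial_1\varphi=2(\varphi(N_i^+)-\varphi(N_i^-))=O(G(\varphi))$. On $N_i^\pm C_iA_i$ we also have $\partial_2\varphi=s_i$. On $ON_i^\pm C_i$, the derivative along $ON_i^\pm$ is that of $\pi_i$ or $\pi_{i-1}$, and this edge makes an angle of at least $\pi/4$ with the horizontal. On $OPA_1$ and $OA_IQ$, $\varphi$ equals $a_1x_1$ and $a_I(M-x_1-x_2)$, respectively. On each remaining triangle it equals some $\pi_i$. This proves \eqref{circ}.

\emph{Step 3: the upper bound.} Let $\chi$ minimize $\|x_2+\chi\|_\beta$ over $W$. Then
\begin{align}\label{EL}
b_\beta(\chi,\varphi)=F(\varphi):=-b_\beta(x_2,\varphi)=\int_0^M\varphi(x_1,0)\,dx_1+\frac{1-\beta}2\sum_{i<I}s_i(\varphi)\quad\forall~\varphi\in W,
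\end{align}
and both $\|\chi\|_\beta$ and $\|x_2+\chi\|_\beta$ are at most $\|x_2\|_\beta\le M$. The triangles $ON_i^+D_i$, $OPA_1$ and $OA_IQ$ have area $\approx M$. For $\chi$ this gives
\begin{align}\label{macro}
a_1^2+a_I^2+\sum_i|\nabla\pi_i|^2\lesssim M,\qquad G(\chi)\lesssim M^{1/2}.
\end{align}

For $1<i<I$, define $\Phi_i\in W$ by $a_1=a_I=s_1=s_I=0$ and $a_{k+1}-2a_k+a_{k-1}=-8\eta\delta_{ik}$. By \eqref{gradpi} and \eqref{lever}, $G(\Phi_i)\lesssim\eta$ and $s_k(\Phi_i)=-\delta_{ik}+O(\eta)$. By \eqref{circ}, $\nabla(\Phi_i-\phi_i)$ is $O(\eta)$, except on two triangles of area $\eta/8$, where it is $O(1)$. Therefore
\begin{align*}
\|\Phi_i-\phi_i\|_\beta^2\lesssim M^2\eta^2+\eta\lesssim M^{-1}.
\end{align*}
For $i=1,I$ we take $\Phi_i:=\phi_i\in W$. Since $b_\beta(x_2+\chi,\Phi_i)=0$, we obtain $|b_\beta(x_2+\chi,\phi_i)|\lesssim M^{1/2}$. From \eqref{circ} and \eqref{macro} we also have $|b_\beta(x_2+\chi^\circ,\phi_i)|\lesssim M^{1/2}$. Subtraction gives
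\begin{align*}
\Big|\sum_{k=1}^Ib_\beta(\phi_k,\phi_i)\,s_k(\chi)\Big|\lesssim M^{1/2}\qquad(1\le i\le I).
\end{align*}
This matrix is tridiagonal. The triangle $K_i$ contributes $-1/2$ to the entries $(i,i+1)$ and $(i+1,i)$, and at least $1/2$ to the entries $(i,i)$ and $(i+1,i+1)$. There are no other off-diagonal contributions. The triangle $B_iN_i^-A_i$, or $PB_1A_1$ if $i=1$, adds at least $1/8$ to the entry $(i,i)$. So the matrix is diagonally dominant with margin $1/8$, and
\begin{align}\label{smax}
\max_i|s_i(\chi)|\lesssim M^{1/2}.
\end{align}

\emph{Step 4: the lower bound.} The function $\Phi:=\sum_{1<i<I}\Phi_i$ has $a_k=4\eta(k-1)(I-k)$, $G(\Phi)\lesssim M^{-1/2}$ and $|s_k|\lesssim1$. Hence $\|\Phi\|_\beta^2\lesssim M$ by \eqref{circ}, while $F(\Phi)\ge\sum_ka_k-CM\gtrsim M^{3/2}$ for large $M$. By \eqref{EL},
\begin{align*}
F(\chi)=\|\chi\|_\beta^2\ge F(\Phi)^2/\|\Phi\|_\beta^2\gtrsim M^2.
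\end{align*}
From now on $a_i$, $s_i$ and $\pi_i$ refer to $\chi$. By \eqref{macro} we have $\sum_i|\nabla\pi_i|\lesssim M$, so \eqref{lever} yields
\begin{align*}
\max_i|a_i|\le|a_1|+|a_I|+M\sum_{1<i<I}|a_{i+1}-2a_i+a_{i-1}|\lesssim M^{1/2}+M^{-1/2}\sum_i|s_i|.
\end{align*}
Consequently
\begin{align*}
M^2\lesssim F(\chi)\lesssim M\max_i|a_i|+\sum_i|s_i|\lesssim M^{3/2}+M^{1/2}\sum_i|s_i|,
\end{align*}
and $\sum_i|s_i|\gtrsim M^{3/2}$ for large $M$. The slope of $x_2+\chi$ on $K_i$ is $1+s_i$. Together with \eqref{smax} and the Cauchy-Schwarz inequality, this proves \eqref{gain} for $x_2+\chi$.

\emph{Step 5: opening the rods.} Now fix $M$; the constants in this step may depend on it. Cut the triangulation along each rod $(\nu_1,\nu,\nu_2)$. This replaces $\nu$ by two copies $\nu'$ and $\nu''$, one for each side. Fill the cut with the triangles $\nu_1\nu'\nu_2$ and $\nu_1\nu''\nu_2$. If another rod ends at $\nu$, its last edge lies on one side of the cut, and it is attached to the copy on that side. For small $t>0$, move the copies as follows:
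\begin{itemize}
\item the left copy of $A_i$ by $(-2t,0)$, while the right copy stays fixed;
\item the right and left copies of $D_i$ by $(\pm t,0)$;
\item the upper and lower copies of each $N_i^+$ and $N_i^-$ by $(0,\pm t)$;
\item the upper and lower copies of $C_i$ by $(-t,\pm2t)$;
\item the upper and lower copies of $E_i$ along the line $OE_i$, changing their height by $\pm2t$.
\end{itemize}
The segment from $B_i$ to the lower copy of $C_i$ now passes between the copies of $A_i$, at distance $\approx t$ from both. The lines $OE_i$ are unchanged. The horizontal rods move vertically by $t$. The rods of slope $\pm4\eta$ move vertically by at most $8\eta t+O(t^2)<t/2$. So each copy lies on its own side of the new segment $\nu_1\nu_2$, at distance $\approx t$. All triangles are therefore positively oriented for small $t$. Since the boundary has not moved, they form a conforming triangulation $\cG^t$. The triangles $K_i$ have not moved either, so $\cG^t$ is admissible and satisfies (i).

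Let $x_2+\chi^t$ be the minimizer in (ii) on $\cG^t$. As before, $\|\chi^t\|_\beta\le M$. The inserted triangles have area $\approx t$, so $|\nabla\chi^t|\lesssim t^{-1/2}$ on them. Hence the values of $\chi^t$ at $\nu'$, at $\nu''$ and at their projections onto $\nu_1\nu_2$ differ by $O(t^{1/2})$. By the connectedness noted in Step 1, the nodal values of $\chi^t$ are bounded. Each of their limit points as $t\to0$ thus defines an element of $W$. Conversely, transfer $\varphi\in W$ to $\cG^t$ by giving both copies of a vertex the old value. Its gradient on the inserted triangles is $O(1)$, so these contribute $O(t)$ to the energy.

It follows that, as $t\to0$ and $\beta\to\beta'$, every limit point of $\chi^t$ minimizes $\|x_2+\cdot\|_{\beta'}$ over $W$. This minimizer is unique and depends continuously on $\beta'$. Hence the nodal values of $\chi^t$ converge to those of $\chi$, uniformly in $\beta\in[0,1]$. For a sufficiently small $t$, the triangulation $\cG:=\cG^t$ satisfies \eqref{gain}, with the constants of Steps 3 and 4 changed by a factor of at most two.
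\end{proof}

\subsection{Iterated Triangulations}
Fix $M$ as in Lemma \ref{lem:amp} with $c_0M^{1/2}\ge2$. Let $\cG_0$ be obtained by joining $(0,1)$ to $(\frac13,0)$ and $(\frac23,0)$. For $\ell\ge1$, let $\cG_\ell$ be obtained from $\cG$ by replacing each $K_i$ with a scaled copy of $\cG_{\ell-1}$. By induction, $\cG_\ell$ is conforming and admissible, and its base has an odd number of edges, each of length at least $M^{-\ell}/3$. Every triangle of $\cG_\ell$ is similar to one of $\cG$ or $\cG_0$. Thus the angles are bounded below independently of $\ell$.

Let $\Psi_\ell$ minimize $\|\nabla\Psi\|_{\hat T}$ among the continuous piecewise linear functions on $\cG_\ell$ that equal $x_2$ at the corners. Put
\begin{align*}
\beta_\ell:=2\|\nabla\Psi_\ell\|_{\hat T}^2,\qquad\lambda_\ell:=\partial_1\Psi_\ell(\cdot,0).
\end{align*}
The function $\lambda_\ell$ is piecewise constant on $(0,1)$ and has mean zero. Comparison with $x_2$ gives $\beta_\ell\le1$. Since $\Psi_\ell=x_2$ on the vertical side, the trace and Poincar\'e inequalities give $\beta_\ell\gtrsim1$. Functions on $(0,1)$ are always extended by zero.

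\begin{lemma}\label{lem:cascade}
There are numbers $\Lambda_\ell$ with $\Lambda_0=1$ and $c_0M^{1/2}\le\Lambda_\ell/\Lambda_{\ell-1}\le C_0M^{1/2}$, a constant $c_*>0$, and continuous piecewise linear functions $\zeta_\ell$ on the base of $\cG_\ell$ with the following properties. Each $\zeta_\ell$ vanishes at $0$ and $1$ and has mean zero, and
\begin{align*}
\|\lambda_\ell\|_{(0,1)}\lesssim\Lambda_\ell,\qquad\int_0^1\lambda_\ell\zeta_\ell\,ds=c_*\Lambda_\ell,\qquad\|\zeta_\ell\|_{(0,1)}\le1,\qquad|\zeta_\ell|\le(C_0/c_0)^\ell.
\end{align*}
\end{lemma}
\begin{proof}
A continuous piecewise linear function $\varphi$ on $\cG_\ell$ that vanishes at the corners satisfies $\int_{\hat T}\partial_1\varphi\,dx=0$. Hence the function of least energy with the corner values of $c+c_1x_1+c_2x_2$ is $c+c_1x_1+c_2\Psi_\ell$, and its energy is $(c_1^2+\beta_\ell c_2^2)/2$.

Apply this at level $\ell-1$ on each $K_i$. It shows that the nodal interpolant of $\Psi_\ell$ on $\cG$ is the function $\psi$ of Lemma \ref{lem:amp} with $\beta=\beta_{\ell-1}$, and that
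\begin{align}\label{recursion}
\lambda_\ell(s)=\partial_1\psi(s,0)+\sum_iw_i\lambda_{\ell-1}(Ms-i).
\end{align}
Put $\gamma_\ell:=(M^{-1}\sum_iw_i^2)^{1/2}\ge2$ and $\Lambda_\ell:=\gamma_1\cdots\gamma_\ell$. Since $\|\partial_1\psi\|_{\hat T}\le1$ and $\cG$ is fixed, $\|\lambda_\ell\|_{(0,1)}\le C+\gamma_\ell\|\lambda_{\ell-1}\|_{(0,1)}$. Dividing by $\Lambda_\ell$ and summing gives the first estimate.

Let $\zeta_0$ have the nodal values $0,1,-1,0$, and put $\chi:=\Psi_0-x_2$. Then $\int_{\hat T}\nabla\chi\cdot\nabla\varphi\,dx=\int_0^1\varphi(s,0)\,ds$ for all $\varphi$ on $\cG_0$ as above. So $\chi\ne0$, and
\begin{align*}
c_*:=\int_0^1\lambda_0\zeta_0\,ds=\tfrac12\big(\chi(\tfrac13,0)+\chi(\tfrac23,0)\big)=\tfrac32\|\nabla\chi\|_{\hat T}^2>0.
\end{align*}
Define $\zeta_\ell(s):=\gamma_\ell^{-1}\sum_iw_i\zeta_{\ell-1}(Ms-i)$. This function has mean zero on every base edge of $\cG$, so it is orthogonal to the first term of \eqref{recursion}. The remaining assertions follow by induction from \eqref{recursion} and \eqref{gain}.
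\end{proof}

\subsection{Local Extension Operator}
In this subsection $a_{pw}$ and $\|\cdot\|_h$ refer to $\cG_\ell$. Put $m_1:=(0,\frac12)$ and $m_2:=(\frac12,\frac12)$. Let $Y_\ell$ be the space of CR functions on $\cG_\ell$ that vanish at the midpoints of the base edges. Let $Y_\ell^0$ be the subspace of those that also vanish at $m_1$ and $m_2$. For $u\in L_2(0,1)$, let $\cH_\ell u$ be the CR function that has the same means as $u$ on the base edges, vanishes at $m_1$ and $m_2$, and is $a_{pw}$-orthogonal to $Y_\ell^0$.

\begin{lemma}\label{lem:local}
There is a function $\Theta_\ell\in Y_\ell$ with $\Theta_\ell(m_1)=-\beta_\ell/2$ and $\Theta_\ell(m_2)=0$ such that every CR function $v$ on $\cG_\ell$ satisfies
\begin{align}\label{green}
a_{pw}(\Theta_\ell,v)=v(m_2)-v(m_1)+\int_0^1\lambda_\ell\,v(s,0)\,ds,\qquad a_{pw}(x_2,v)=v(m_2)-\int_0^1v(s,0)\,ds.
\end{align}
Moreover, for $u\in L_2(0,1)$ and $v\in Y_\ell$,
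\begin{gather}
a_{pw}(\cH_\ell u,v)=\frac2{\beta_\ell}\int_0^1\lambda_\ell u\,ds\int_{\hat T}\partial_1v\,dx-2\int_0^1u\,ds\int_{\hat T}\partial_2v\,dx,\label{force}\\
\|\cH_\ell u\|_{\hat T}\lesssim\Lambda_\ell\|u\|_{(0,1)}.\label{Hnorm}
\end{gather}
\end{lemma}
\begin{proof}
Put $\curl\psi:=(\partial_2\psi,-\partial_1\psi)$. If $\psi$ is continuous and piecewise linear and $v$ is a CR function, integration by parts gives
\begin{align}\label{curl}
\int_{\hat T}\curl\psi\cdot\nabla v\,dx=\int_{\partial\hat T}v\,\partial_\tau\psi\,ds,
\end{align}
where $\tau$ is the counterclockwise tangent. So $\nabla Y_\ell$ is orthogonal to the curls of those $\psi$ that vanish at the corners. Let $\cG_\ell$ have $n_V$ vertices, $n_E$ edges, $n_B$ base edges and $n_T$ triangles. Then $n_V-n_E+n_T=1$ and $3n_T=2n_E-n_B-2$. The dimensions of the two spaces therefore add up to $(n_E-n_B)+(n_V-3)=2n_T$. As in \cite{AF}, they span all piecewise constant vector fields. By minimality, $\curl\Psi_\ell$ is orthogonal to the second space. Hence $\curl\Psi_\ell=\nabla\Theta_\ell$ with $\Theta_\ell\in Y_\ell$.

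Taking $\psi=\Psi_\ell$, $-x_1$ and $x_2$ in \eqref{curl} gives \eqref{green} and $\int_{\hat T}\partial_1v\,dx=v(m_2)-v(m_1)$. The two formulas in \eqref{green} show that $\Theta_\ell(m_2)=a_{pw}(x_2,\Theta_\ell)=0$ and $\beta_\ell/2=a_{pw}(\Theta_\ell,\Theta_\ell)=-\Theta_\ell(m_1)$. Thus every $v\in Y_\ell$ satisfies
\begin{align*}
v-\Big(\frac2{\beta_\ell}\int_{\hat T}\partial_1v\,dx\Big)\Theta_\ell-\Big(2\int_{\hat T}\partial_2v\,dx\Big)x_2\in Y_\ell^0,
\end{align*}
and \eqref{force} follows from \eqref{green}.

To prove \eqref{Hnorm}, let $\ell\ge1$ and $u_i(s):=u((s+i)/M)$. Let $\tilde v$ be the scaled copy of $\cH_{\ell-1}u_i$ on $K_i$. On the other triangles of $\cG$, let it be linear, with the means of $u$ on base edges and mean zero on all other edges. Then $v_0:=\cH_\ell u-\tilde v\in Y_\ell^0$. Applying \eqref{force} on each $K_i$ and using Lemma \ref{lem:cascade}, we find
\begin{align*}
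\|v_0\|_h^2=-a_{pw}(\tilde v,v_0)\lesssim\Lambda_{\ell-1}\|u\|_{(0,1)}\|v_0\|_h.
\end{align*}
By the discrete Friedrichs inequality and scaling, the operator norms from $L_2(0,1)$ to $L_2(\hat T)$ satisfy $\|\cH_\ell\|\le M^{-1/2}\|\cH_{\ell-1}\|+C\Lambda_{\ell-1}$. This implies \eqref{Hnorm}.
\end{proof}

\section{Crouzeix-Raviart Analysis of the State Equation}

For $u\in L_2(\Gamma)$, define $S_hu\in V_h$ by
\begin{align*}
(S_hu)(m_e)=P_0u|_e\quad\forall~e\in\cE_h^b,\qquad a_{pw}(S_hu,v)=0\quad\forall~v\in V_h^0.
\end{align*}
It has the least energy among the CR functions with these boundary values. For $\phi\in X$ put
\begin{align*}
r_h(u,\phi):=(S_hu,\Delta\phi)-\langle P_0u,\partial_n\phi\rangle,\qquad\delta_h:=\sup_{0\neq u\in L_2(\Gamma)}\frac{\|Su-S_hu\|}{\|u\|_\Gamma}.
\end{align*}
Both $S_hu$ and $r_h(u,\phi)$ depend on $u$ only through $P_0u$.

\subsection{Arbitrary Shape Regular Meshes}

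\begin{lemma}\label{lem:cons}
For $u\in L_2(\Gamma)$ and $\phi\in X$,
\begin{gather}
|r_h(u,\phi)|\lesssim\sum_Th_T\|\nabla S_hu\|_T\|\nabla^2\phi\|_T,\label{cons}\\
\|S_hu-SP_0u\|\lesssim h\|S_hu\|_h,\qquad\|S(u-P_0u)\|\lesssim h^{1/2}\|u-P_0u\|_\Gamma,\label{dual}\\
\|Su-S_hu\|\lesssim h\min\Big\{\|u\|_{H^{1/2}(\Gamma)},\Big(\sum_{e\in\cE_h^b}h_e^{-1}\|u\|_e^2\Big)^{1/2}\Big\}.\label{SSh}
\end{gather}
In particular, $\delta_h\lesssim h\,h_\Gamma^{-1/2}$.
\end{lemma}
\begin{proof}
Let $v:=S_hu$. Then $a_{pw}(v,\phi)=a_{pw}(v,I_{CR}\phi)=0$. Integration by parts on each triangle gives
\begin{align*}
r_h(u,\phi)=\sum_T\sum_{e\subset\partial T}\int_e(v|_T-v(m_e))\,\nabla\phi\cdot n_T\,ds.
\end{align*}
The first factor has mean zero on $e$, so we may subtract from $\nabla\phi$ its mean over $T$. The trace and Poincar\'e inequalities then give \eqref{cons}. They also give $\|\partial_n\phi-P_0\partial_n\phi\|_\Gamma\lesssim h^{1/2}\|\nabla^2\phi\|$. Now \eqref{dual} follows from \eqref{ultra} by duality.

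For $u\in H^{1/2}(\Gamma)$ we have $\|S_hu\|_h\le\|I_{CR}Su\|_h\lesssim\|u\|_{H^{1/2}(\Gamma)}$ and $\|u-P_0u\|_\Gamma\lesssim h^{1/2}\|u\|_{H^{1/2}(\Gamma)}$. For any $u$, comparison with the CR function that vanishes at all interior midpoints gives $\|S_hu\|_h^2\lesssim\sum_eh_e^{-1}\|u\|_e^2$. These bounds and \eqref{dual} imply \eqref{SSh}.
\end{proof}

\begin{lemma}\label{lem:cacc}
Let $\omega\ge0$ vanish on $\Gamma$ and have Lipschitz constant at most one, and put $\omega_T:=\max_T\omega$. Then $v:=S_hu$ satisfies
\begin{align*}
\sum_T\omega_T^2\|\nabla v\|_T^2\lesssim\sum_{T:\,\omega_T>0}\|v\|_T^2.
\end{align*}
\end{lemma}
\begin{proof}
Define $w\in V_h^0$ by $w(m_e)=\omega(m_e)^2v(m_e)$. On $T$, the midpoint values of $w-\omega_T^2v$ are bounded by $2h_T\omega_T|v(m_e)|$. Hence $\|\nabla(w-\omega_T^2v)\|_T\lesssim\omega_T\|v\|_T$. Since $a_{pw}(v,w)=0$, we get $\sum_T\omega_T^2\|\nabla v\|_T^2\lesssim\sum_T\omega_T\|\nabla v\|_T\|v\|_T$. The Cauchy-Schwarz inequality completes the proof.
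\end{proof}

The first estimate of the next theorem involves only the discrete state. It requires no bound on the operator $S_h$.

\begin{theorem}\label{thm:cons}
Let $2\le p\le\infty$, $\phi\in X\cap W^{2,p}(\O)$ and $u\in L_2(\Gamma)$. Then
\begin{align}
|r_h(u,\phi)|&\lesssim\|\min\{1,h/d\}\nabla^2\phi\|\,\|S_hu\|\lesssim h^{1/2-1/p}\|\phi\|_{W^{2,p}(\O)}\|S_hu\|,\label{ra}\\
|r_h(u,\phi)|&\lesssim h^{1/2-1/p}\|\phi\|_{W^{2,p}(\O)}\big(c_p(h)h^{1/2}\|u\|_\Gamma+\|Su-S_hu\|\big).\label{rb}
\end{align}
\end{theorem}
\begin{proof}
Put $d_T:=\max_Td$. The inscribed disc of $T$ shows that $h_T\lesssim d_T$, so $h_T/d_T\lesssim\min\{1,h/d\}$ on $T$. The first inequality in \eqref{ra} follows from \eqref{cons} and Lemma \ref{lem:cacc} with $\omega=d$. The second follows from H\"older's inequality, because $\|\min\{1,h/d\}\|_{L_r(\O)}\lesssim h^{1/r}$ for $2\le r\le\infty$.

For \eqref{rb}, put $t_j:=2^jh$. Let group $0$ consist of the triangles with $d_T\le h$, and group $j\ge1$ of those with $t_{j-1}<d_T\le t_j$. In group $j$ we have $h_T\lesssim2^{-j}d_T$. Apply Lemma \ref{lem:cacc} with $\omega=\min\{d,(2t_j-d)_+\}$. Then $\omega_T=d_T$ in group $j$, and every triangle with $\omega_T>0$ lies in $\overline{\O_{3t_j}}$. By Lemma \ref{lem:strip}, the contribution of group $j$ to \eqref{cons} is at most
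\begin{align*}
C2^{-j}\|S_hu\|_{\O_{3t_j}}\|\nabla^2\phi\|_{\O_{t_j}}\lesssim2^{-j}\big(t_j^{1/2}\|u\|_\Gamma+\|Su-S_hu\|\big)t_j^{1/2-1/p}\|\phi\|_{W^{2,p}(\O)}.
\end{align*}
The two terms decay like $2^{-j/p}$ and $2^{-j(1/2+1/p)}$, and there are $O(1+|\ln h|)$ nonempty groups. Summation gives \eqref{rb}.
\end{proof}

\subsection{Meshes Refined Along the Boundary}\label{sec:meshes}
Choose coordinates and $R>0$ such that $\O\subset\{x_2>0\}$ and $[-3R,3R]\times(0,3R]\subset\O$. Fix a triangulation of $\O$ that contains the triangle $2R\hat T$. For a large integer $N$, divide each of its triangles uniformly into $(2N)^2$ congruent ones. Then bisect one boundary edge off the $x_1$-axis, together with its triangle. We call the result the \emph{coarse mesh}. It is quasi-uniform and has an odd number of boundary edges. With $H:=R/N$, it contains for $0\le k\le N$ the triangle $T_k:=(kH,0)+H\hat T$ and the other half $T_k'$ of the square $[kH,(k+1)H]\times[0,H]$. Let $\Sigma$ be the union of these squares.

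In this subsection, $\cT_h$ is obtained from the coarse mesh by replacing each $T_k$ with a scaled copy of $\cG_\ell$. It is conforming, and its number of boundary edges is odd. Its angles are bounded below independently of $N$ and $\ell$, and
\begin{align*}
h\approx H,\qquad h_\Gamma\gtrsim hM^{-\ell}.
\end{align*}
For real numbers $\xi_0,\dots,\xi_{N+1}$ with $\xi_0=\xi_{N+1}=0$, define $\zeta_\xi\in V_1(\Gamma)$ and $u_\xi\in U_h$ by
\begin{align*}
\zeta_\xi:=\xi_k\,\zeta_\ell(x_1/H-k),\qquad u_\xi:=\xi_{k+1}-\xi_k\qquad\text{on the base of }T_k,\quad0\le k\le N,
\end{align*}
and by zero elsewhere on $\Gamma$.

\begin{theorem}\label{thm:identity}
On these meshes $\delta_h\lesssim h^{1/2}\Lambda_\ell$. If $u$ is constant on each coarse boundary edge, then $\|Su-S_hu\|\lesssim h^{1/2}\|u\|_\Gamma$. Furthermore,
\begin{align}\label{identity}
S_h\zeta_\xi=\frac{c_*\Lambda_\ell}{1+\beta_\ell}\,S_hu_\xi\quad\text{in }\O\setminus\Sigma.
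\end{align}
\end{theorem}
\begin{proof}
First let $u$ be constant on each coarse boundary edge. Consider the coarse CR function with these boundary values and with zero interior midpoint values. It belongs to $V_h$ and is constant along the base of each $T_k$. Comparison with it gives $\|S_hu\|_h\lesssim h^{-1/2}\|u\|_\Gamma$, and \eqref{dual} proves the second assertion.

Next suppose that $P_0u$ vanishes outside the bases of the $T_k$. Put $u_k(s):=u((k+s)H,0)$. Let $\tilde u\in V_h$ be the scaled copy of $\cH_\ell u_k$ on $T_k$ and zero elsewhere, so that $S_hu-\tilde u\in V_h^0$. For $g\in L_2(\O)$, with $\phi$ and $\phi_h$ as in \eqref{CRest}, we have
\begin{align}\label{rep}
(g,S_hu-\tilde u)=a_{pw}(\phi_h,S_hu-\tilde u)=-a_{pw}(\phi_h,\tilde u).
\end{align}

To bound $\delta_h$, it remains to consider $u$ with mean zero on each coarse boundary edge. Then $\|Su\|\lesssim h^{1/2}\|u\|_\Gamma$ by \eqref{dual} on the coarse mesh, and $\|\tilde u\|\lesssim h^{1/2}\Lambda_\ell\|u\|_\Gamma$ by \eqref{Hnorm}. From \eqref{force} we get
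\begin{align*}
|a_{pw}(\phi_h,\tilde u)|\lesssim\Lambda_\ell\sum_k\|u_k\|_{(0,1)}\|\partial_1\phi_h\|_{T_k}\lesssim\Lambda_\ell h^{-1/2}\|u\|_\Gamma\|\partial_1\phi_h\|_\Sigma.
\end{align*}
Since $\partial_1\phi=0$ on the $x_1$-axis, $\|\partial_1\phi_h\|_\Sigma\le\|\phi-\phi_h\|_h+H\|\nabla^2\phi\|\lesssim h\|g\|$. So \eqref{rep} gives $\|S_hu-\tilde u\|\lesssim h^{1/2}\Lambda_\ell\|u\|_\Gamma$. This proves the first assertion.

Finally, let $g=0$ on $\Sigma$. The rescaled restriction of $\phi_h$ to $T_k$ lies in $Y_\ell$ and is orthogonal to $Y_\ell^0$. By Lemma \ref{lem:local}, there are numbers $s_k$ and $q_k$ such that
\begin{align*}
\phi_h(x)=s_kH\,\Theta_\ell(x_1/H-k,x_2/H)+q_kx_2\quad\text{on }T_k.
\end{align*}
Now \eqref{rep} and \eqref{green} yield
\begin{align}\label{flux}
(g,S_hu)=H\sum_{k=0}^N\Big(q_k\int_0^1u_k\,ds-s_k\int_0^1\lambda_\ell u_k\,ds\Big).
\end{align}
For $1\le k\le N$, test the equation for $\phi_h$ with the CR basis function of the vertical edge between $T_{k-1}'$ and $T_k$. The right hand side is zero. By \eqref{green}, the contribution of $T_k$ is $-Hs_k$. The contribution of $T_{k-1}'$ is
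\begin{align*}
H\,\partial_1\phi_h|_{T_{k-1}'}=2\big(\phi_h(kH,\tfrac H2)-\phi_h(kH-\tfrac H2,\tfrac H2)\big)=H(q_k-\beta_\ell s_k-q_{k-1}).
\end{align*}
Therefore $(1+\beta_\ell)s_k=q_k-q_{k-1}$. Using \eqref{flux}, Lemma \ref{lem:cascade} and summation by parts, we obtain
\begin{align*}
(g,S_h\zeta_\xi)=-Hc_*\Lambda_\ell\sum_{k=1}^N\xi_ks_k=\frac{c_*\Lambda_\ell}{1+\beta_\ell}\,H\sum_{k=0}^Nq_k(\xi_{k+1}-\xi_k)=\frac{c_*\Lambda_\ell}{1+\beta_\ell}\,(g,S_hu_\xi).
\end{align*}
The last step uses that $\lambda_\ell$ has mean zero. Since $g$ is arbitrary outside $\Sigma$, \eqref{identity} follows.
\end{proof}

\section{Discrete Control Problem and Sharp Error Estimates}

Let $Z_h$ be either $V_1(\Gamma)$ or $U_h$, and let $y_{f,h}\in V_h^0$ be the CR approximation of $y_f$. The discrete problem is to minimize
\begin{align}\label{discrete}
j_h(z):=\frac12\|y_{f,h}+S_hz-y_d\|^2+\frac\alpha2\|z\|_\Gamma^2\quad\text{over}\quad Z_{h,ad}:=\{z\in Z_h:P_0z\in U_{ad}\}.
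\end{align}
Its unique solution $\bar z_h$ satisfies
\begin{align}\label{VI}
j_h'(\bar z_h)(z-\bar z_h)\ge0\quad\forall~z\in Z_{h,ad}.
\end{align}
We put $\bar u_h:=P_0\bar z_h$ and $\bar y_h:=y_{f,h}+S_h\bar z_h$. If the number of boundary edges is odd, then $P_0:V_1(\Gamma)\to U_h$ has an inverse $\tilde P_1$. In that case the choice $Z_h=V_1(\Gamma)$ is the method of \cite{CG}, with $\bar z_h=\tilde P_1\bar u_h$. The choice $Z_h=U_h$ is the method of \cite{CS}.

\begin{remark}
The analysis in \cite{CG} uses a uniform $L_2(\Gamma)$ bound for $\tilde P_1$. No such bound holds, even on quasi-uniform meshes. If there are $m$ boundary edges, with $m$ odd, the function $z$ with nodal values $(-1)^j\min\{j,m-j\}$ has $|P_0z|\le1/2$ and $\|z\|_\Gamma\gtrsim m$. The proofs below do not use $\tilde P_1$.
\end{remark}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\{\cT_h\}$ be any shape regular family. Suppose that $\theta\in W^{2,p}(\O)$ with $2\le p\le\infty$, which is always true for $p=2$, and put $\cD:=\|f\|+\|\theta\|_{W^{2,p}(\O)}$. For both choices of $Z_h$,
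\begin{align}\label{upper}
\|\bar u-\bar u_h\|_\Gamma+\|\bar u-\bar z_h\|_\Gamma+\|\bar y-\bar y_h\|\lesssim h^{1/2-1/p}\min\{1,c_p(h)h^{1/2}+\delta_h\}\,\cD.
\end{align}
In particular, \eqref{intro:upper} holds. For all $f,y_d\in L_2(\O)$ the left hand side tends to zero as $h\to0$. If $h_\Gamma\gtrsim h$, it is $O(h^{1/2})$, and for $Z_h=V_1(\Gamma)$ we then also have $\|\bar z_h\|_{H^{1/2}(\Gamma)}\lesssim\cD$.
\end{theorem}
\begin{proof}
Put $q:=\partial_n\theta/\alpha$ and $\mu:=q-\bar u$. For a boundary vertex $\nu$, let $\Gamma_\nu$ be the union of the two boundary edges at $\nu$, and let $q_\nu$ be the mean of $q$ over $\Gamma_\nu$. Let $\O^\nu$ be the union of the triangles at $\nu$. The trace and Poincar\'e inequalities provide a constant vector $c$ with
\begin{align*}
\|\nabla\theta-c\|_{\Gamma_\nu}^2\lesssim|\Gamma_\nu|\,\|\nabla^2\theta\|_{\O^\nu}^2.
\end{align*}
If $\nu$ is not a corner, the normal is constant on $\Gamma_\nu$. If $\nu$ is a corner, the two tangents are linearly independent and the tangential derivatives of $\theta$ vanish, so $|c|\lesssim\|\nabla^2\theta\|_{\O^\nu}$. In both cases $\|q-q_\nu\|_{\Gamma_\nu}^2\lesssim|\Gamma_\nu|\,\|\nabla^2\theta\|_{\O^\nu}^2$. Thus the numbers $o_e^2:=\sum_{\nu\in e}\|q-q_\nu\|_e^2$, $e\in\cE_h^b$, satisfy
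\begin{align}\label{osc}
\sum_eh_e^{-1}o_e^2\lesssim\|\nabla^2\theta\|_{\O_h}^2\lesssim h^{1-2/p}\cD^2,\qquad\|q-P_0q\|_\Gamma^2\le\sum_eo_e^2\lesssim h^{2-2/p}\cD^2.
\end{align}

Let $z_h^*$ be the function in $V_1(\Gamma)$ with nodal values $\Pi(q_\nu)$ if $Z_h=V_1(\Gamma)$, and its image under $P_0$ if $Z_h=U_h$. Then $z_h^*\in Z_{h,ad}$. On each edge, $\bar u-z_h^*$, $\bar u-P_0z_h^*$ and $\bar u-P_0\bar u$ have $L_2$ norm $\lesssim o_e$. Put $y_h^*:=y_{f,h}+S_hz_h^*$. We apply the first bound of \eqref{SSh} to $\bar u$ and the second to $\bar u-z_h^*$. With \eqref{CRest} and \eqref{osc}, this gives
\begin{align}\label{star}
\|\bar u-z_h^*\|_\Gamma+\|\bar u-P_0z_h^*\|_\Gamma+\|\bar u-P_0\bar u\|_\Gamma+\|\bar y-y_h^*\|\lesssim h^{1-1/p}\cD.
\end{align}
By \eqref{kkt} and the definition of $r_h$, the residual $\cR(z):=j_h'(z_h^*)z$ equals
\begin{align}\label{residual}
\cR(z)=(y_h^*-\bar y,S_hz)+\alpha\langle z_h^*-P_0\bar u,z\rangle-r_h(z,\theta)-\alpha\langle\mu,P_0z\rangle.
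\end{align}
Put $e_h:=\bar z_h-z_h^*$. The choice $z=z_h^*$ in \eqref{VI} gives
\begin{align}\label{energy}
\|S_he_h\|^2+\alpha\|e_h\|_\Gamma^2\le-\cR(e_h).
\end{align}

It remains to treat the term with $\mu$. We use the inequality $(s-\Pi(s))(v-\Pi(s))\le0$, valid for $s\in\mathbb{R}$ and $v\in[u_a,u_b]$. It gives $\langle\mu,\bar u_h-\bar u\rangle\le0$. With $\mu_\nu:=q_\nu-\Pi(q_\nu)$, it also gives
\begin{align*}
\mu\,(\bar u-\Pi(q_\nu))\le(\mu-\mu_\nu)(\Pi(q)-\Pi(q_\nu))\le|q-q_\nu|^2.
\end{align*}
Since $P_0z_h^*|_e$ is the average of $\Pi(q_\nu)$ over the two ends of $e$, we obtain
\begin{align*}
\langle\mu,P_0e_h\rangle\le\langle\mu,\bar u-P_0z_h^*\rangle\le\sum_eo_e^2\lesssim h^{2-2/p}\cD^2.
\end{align*}
Inserting this and \eqref{star} into \eqref{residual}-\eqref{energy}, and using Young's inequality, we find
\begin{align}\label{basic}
\|S_he_h\|^2+\|e_h\|_\Gamma^2\lesssim|r_h(e_h,\theta)|+h^{2-2/p}\cD^2.
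\end{align}
Theorem \ref{thm:cons} and \eqref{star} now give \eqref{upper}, and Lemma \ref{lem:cons} gives \eqref{intro:upper}.

For $p=2$, the first inequality in \eqref{ra} bounds the error by a multiple of $h^{1/2}\cD+\|\min\{1,h/d\}\nabla^2\theta\|$. This tends to zero by dominated convergence. If $h_\Gamma\gtrsim h$, then $\delta_h\lesssim h^{1/2}$ and the error is $O(h^{1/2})$. In this case the boundary partition is quasi-uniform, so the $L_2(\Gamma)$ projection $P_1$ onto $V_1(\Gamma)$ is stable in $H^{1/2}(\Gamma)$. For $Z_h=V_1(\Gamma)$, the inverse inequality gives
\begin{align*}
\|\bar z_h\|_{H^{1/2}(\Gamma)}\lesssim h^{-1/2}\|P_1(\bar z_h-\bar u)\|_\Gamma+\|P_1\bar u\|_{H^{1/2}(\Gamma)}\lesssim\cD.
\end{align*}
This proves the last assertion.
\end{proof}

\subsection{Lower Bounds}
Fix $0<\kappa\le1/2$ and $\varepsilon>0$. Choose $M$ so large that, in addition to the earlier requirements,
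\begin{align*}
C_0/c_0\le(c_0M^{1/2})^\varepsilon\qquad\text{and}\qquad M\le(c_0M^{1/2})^{2+\varepsilon}.
\end{align*}
For each large $N$, take the mesh of Section \ref{sec:meshes} with the smallest $\ell$ such that $\Lambda_\ell\ge H^{-\kappa}$. We denote this sequence of meshes by $\cF(\kappa,\varepsilon)$. It is shape regular, with $\rho$ depending only on $\O$ and $\varepsilon$, and each member has an odd number of boundary edges. Since $(c_0M^{1/2})^\ell\le\Lambda_\ell$, Lemma \ref{lem:cascade} and Theorem \ref{thm:identity} give
\begin{align}\label{family}
\Lambda_\ell\approx h^{-\kappa},\qquad\delta_h\lesssim h^{1/2-\kappa},\qquad|\zeta_\ell|\lesssim h^{-\varepsilon},\qquad h_\Gamma\gtrsim h^{1+2\kappa+\varepsilon}.
\end{align}
In particular, $\|S_hu\|\lesssim\|u\|_\Gamma$. For $2\le p\le\infty$ we put
\begin{align*}
\sigma:=1-1/p-\kappa.
\end{align*}
On $\cF(\kappa,\varepsilon)$ the right hand side of \eqref{upper} is $\lesssim h^\sigma\cD$. We keep the notation $\cD$, $z_h^*$ and $e_h$ from Theorem \ref{thm:upper} and its proof.

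\begin{lemma}\label{lem:lower}
Let $0<\varepsilon<\sigma$ and $\cT_h\in\cF(\kappa,\varepsilon)$. Suppose that the adjoint state $\theta\in W^{2,p}(\O)$ satisfies \eqref{inactive}, and that $|\xi_k|\le1$. Then, for all sufficiently small $h$,
\begin{align}\label{lower}
|r_h(\zeta_\xi,\theta)|^2\lesssim|r_h(e_h,\theta)|+h^{2-2/p}\lesssim h^\sigma\big(\|\bar u-\bar u_h\|_\Gamma+h^{1-1/p}\big).
\end{align}
If in addition $\Delta\theta=0$ in $\Sigma$, then for some $c,C>0$
\begin{align}\label{seed}
|r_h(\zeta_\xi,\theta)|\ge ch^{-\kappa}\big(|\langle u_\xi,\partial_n\theta\rangle|-Ch^{1/2}\|u_\xi\|_\Gamma\|\Delta\theta\|\big)-Ch^{1-1/p}.
\end{align}
The constants and the threshold for $h$ depend on $f$ and $y_d$ only through an upper bound for $\cD$.
\end{lemma}
\begin{proof}
By \eqref{inactive}, $\mu=0$ and $|z_h^*|\le u_0/2$. From \eqref{star}, \eqref{residual} and \eqref{family}, and from \eqref{rb} applied to $P_0z$, we get
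\begin{align}\label{Rbounds}
|\cR(z)+r_h(z,\theta)|\lesssim h^{1-1/p}\|z\|_\Gamma,\qquad|r_h(z,\theta)|\lesssim h^\sigma\|P_0z\|_\Gamma\qquad\forall~z\in Z_h.
\end{align}
Let $\zeta:=\zeta_\xi$ if $Z_h=V_1(\Gamma)$, and $\zeta:=P_0\zeta_\xi$ if $Z_h=U_h$. Then $\|\zeta\|_\Gamma\lesssim1$ and $h^\sigma|\zeta|\lesssim h^{\sigma-\varepsilon}$. For small $h$, both functions $z_h^*\pm h^\sigma\zeta$ therefore belong to $Z_{h,ad}$. We insert them into \eqref{VI} and drop the nonpositive terms that are quadratic in $e_h$. This gives
\begin{align*}
h^\sigma|\cR(\zeta)|\le|\cR(e_h)|+h^\sigma\big|(S_he_h,S_h\zeta)+\alpha\langle e_h,\zeta\rangle\big|\lesssim h^\sigma\|e_h\|_\Gamma.
\end{align*}
Hence $|r_h(\zeta_\xi,\theta)|\lesssim\|e_h\|_\Gamma+h^{1-1/p}$, and \eqref{basic} gives the first inequality in \eqref{lower}. The second follows from \eqref{Rbounds} and \eqref{star}, because $P_0e_h=\bar u_h-P_0z_h^*$.

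The function $P_0\zeta_\xi$ has mean zero on each coarse boundary edge. So \eqref{osc} on the coarse mesh gives $|\langle P_0\zeta_\xi,\partial_n\theta\rangle|\lesssim h^{1-1/p}$. If $\Delta\theta=0$ in $\Sigma$, then \eqref{identity} and \eqref{ultra} give
\begin{align*}
(S_h\zeta_\xi,\Delta\theta)=\frac{c_*\Lambda_\ell}{1+\beta_\ell}\Big(\langle u_\xi,\partial_n\theta\rangle+(S_hu_\xi-Su_\xi,\Delta\theta)\Big).
\end{align*}
By Theorem \ref{thm:identity}, $\|S_hu_\xi-Su_\xi\|\lesssim h^{1/2}\|u_\xi\|_\Gamma$, and \eqref{seed} follows.
\end{proof}

For the two main theorems we fix functions $\varphi\in C_c^\infty((-3R,3R)^2)$ and $\xi\in C_c^\infty(0,R)$ with values in $[0,1]$, such that $\varphi=1$ on $[-2R,2R]^2$ and $\xi\not\equiv0$.

\begin{theorem}\label{thm:smooth}
Let $\O$ be a bounded convex polygon, $\alpha>0$ and $u_a<0<u_b$. There are $f,y_d\in C^\infty(\bar\O)$, with $\bar y,\theta\in C^\infty(\bar\O)$, for which the following holds. Let $0<\kappa\le1/2$ and $0<\varepsilon<1-\kappa$. On $\cF(\kappa,\varepsilon)$, for both choices of $Z_h$ and all sufficiently small $h$,
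\begin{align*}
\|\bar u-\bar u_h\|_{L_2(\Gamma)}\approx h^{1-\kappa}.
\end{align*}
If $\kappa=1/2$, then also $\|\bar y-\bar y_h\|_{L_2(\O)}\approx h^{1/2}$, and for $Z_h=V_1(\Gamma)$
\begin{align*}
\|\tilde P_1\bar u_h\|_{H^{1/2}(\Gamma)}\gtrsim h^{-1/2}.
\end{align*}
\end{theorem}
\begin{proof}
Put $a:=u_0/(6R)$ and
\begin{align*}
\bar y:=a\varphi x_1,\qquad\theta:=-\alpha a\varphi x_1x_2,\qquad f:=-\Delta\bar y,\qquad y_d:=\bar y+\Delta\theta.
\end{align*}
Then $\theta\in X$, $\partial_n\theta=\alpha\bar y$ on $\Gamma$, and \eqref{inactive} holds. By Remark \ref{rem:data}, these are the optimal state and adjoint state. The upper bounds follow from Theorem \ref{thm:upper} with $p=\infty$.

Take $\xi_k:=\xi(kH)$. On the bases of the $T_k$ we have $u_\xi=H\xi'+O(H^2)$ and $\partial_n\theta=\alpha ax_1$. Hence
\begin{align*}
\langle u_\xi,\partial_n\theta\rangle=-\alpha aH\int_0^R\xi\,ds+O(H^2),\qquad\|u_\xi\|_\Gamma\lesssim h.
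\end{align*}
Since $\Delta\theta=0$ in $\Sigma$, \eqref{seed} gives $|r_h(\zeta_\xi,\theta)|\gtrsim h^{1-\kappa}=h^\sigma$ for small $h$. By \eqref{lower}, $\|\bar u-\bar u_h\|_\Gamma\gtrsim h^{1-\kappa}$.

Now let $\kappa=1/2$. Then \eqref{lower} gives $|r_h(e_h,\theta)|\gtrsim h$. By \eqref{ra}, $\|S_he_h\|\gtrsim h^{1/2}$, and \eqref{star} yields the lower bound for the state. Let $Z_h=V_1(\Gamma)$. We have $\|e_h\|_\Gamma\lesssim h^{1/2}$ by \eqref{upper} and \eqref{star}. So \eqref{rb} and \eqref{SSh} give
\begin{align*}
h\lesssim|r_h(e_h,\theta)|\lesssim h^{3/2}(1+|\ln h|)+h^{3/2}\|e_h\|_{H^{1/2}(\Gamma)}.
\end{align*}
Thus $\|e_h\|_{H^{1/2}(\Gamma)}\gtrsim h^{-1/2}$. The functions $z_h^*$ are uniformly bounded and uniformly Lipschitz, because $\partial_n\theta$ is Lipschitz and adjacent boundary edges have comparable lengths. The last assertion follows.
\end{proof}

\begin{theorem}\label{thm:rough}
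Let $\O$ be a bounded convex polygon, $\alpha>0$, $u_a<0<u_b$ and $f=0$. Let $2\le p<\infty$, $0<\kappa\le1/2$ and $0<\varepsilon<\sigma=1-1/p-\kappa$. On $\cF(\kappa,\varepsilon)$, for both choices of $Z_h$ and all sufficiently small $h$,
\begin{align}\label{worst}
\sup\big\{\|\bar u-\bar u_h\|_{L_2(\Gamma)}:\ \|y_d\|_{L_p(\O)}+\|\theta\|_{W^{2,p}(\O)}\le1\big\}\approx h^\sigma.
\end{align}
Moreover, there is a single $y_d\in L_p(\O)$, with $\theta\in W^{2,p}(\O)$, such that
\begin{align}\label{single}
\limsup_{h\to0}\,|\ln h|\,h^{-\sigma}\|\bar u-\bar u_h\|_{L_2(\Gamma)}=\infty.
\end{align}
\end{theorem}
\begin{proof}
The upper bound in \eqref{worst} is Theorem \ref{thm:upper}. Let $X_p$ be the Banach space of all $\theta\in X\cap W^{2,p}(\O)$ with $\partial_n\theta\in L_\infty(\Gamma)$, normed by $\|\theta\|_{W^{2,p}(\O)}+\|\partial_n\theta\|_{L_\infty(\Gamma)}$. By Remark \ref{rem:data}, every $\theta$ in a small ball of $X_p$ satisfies \eqref{inactive} and is the adjoint state for some $y_d$. By the maximum principle, $\|y_d\|_{L_p(\O)}\lesssim\|\theta\|_{X_p}$.

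Let $k_0\ge1$ be a constant to be chosen. For $t:=k_0H\le\min\{1,R\}$, put
\begin{align*}
\theta_t(x):=t^{2-1/p}\varphi(x_1,Rx_2/t)\sin(x_1/t)\sinh(x_2/t),\qquad\xi_k:=\xi(kH)\cos(k/k_0).
\end{align*}
The function $\theta_t$ is harmonic in $\Sigma$ and vanishes for $x_2\ge3t$. With constants independent of $k_0$, we have $\|\theta_t\|_{X_p}\lesssim1$ and $\|\Delta\theta_t\|\lesssim t^{1/2-1/p}$. On the bases of the $T_k$,
\begin{align*}
\partial_n\theta_t=-t^{1-1/p}\sin(x_1/t),\qquad u_\xi=-k_0^{-1}\big(\xi(x_1)\sin(x_1/t)+O(k_0^{-1}+t)\big).
\end{align*}
It follows that
\begin{align*}
\langle u_\xi,\partial_n\theta_t\rangle=\frac{t^{1-1/p}}{k_0}\Big(\frac12\int_0^R\xi\,ds+O(k_0^{-1}+t)\Big),\qquad h^{1/2}\|u_\xi\|_\Gamma\|\Delta\theta_t\|\lesssim\frac{t^{1-1/p}}{k_0^{3/2}}.
\end{align*}
Fix $k_0$ sufficiently large, and apply Lemma \ref{lem:lower} to a small fixed multiple of $\theta_t$. For small $h$, \eqref{seed} gives $|r_h(\zeta_\xi,\theta_t)|\gtrsim h^\sigma$, and \eqref{lower} gives the lower bound in \eqref{worst}.

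We have also shown that the bounded linear functionals $\theta\mapsto|\ln h|^{1/2}h^{-\sigma}r_h(\zeta_\xi,\theta)$ on $X_p$ have unbounded norms as $h\to0$. By the uniform boundedness principle, they are unbounded at some $\theta\in X_p$. Scale this $\theta$ into the small ball above, and take the corresponding $y_d$. Then \eqref{lower} gives \eqref{single}, because $|\ln h|\,h^{1-1/p-\sigma}=|\ln h|\,h^\kappa\to0$.
\end{proof}

\begin{remark}\label{rem:final}
For $p>2$, the choice $\kappa=1/2$ attains the order $1/2-1/p$. For $p=2$, the exponent $\sigma=1/2-\kappa$ takes every value in $(0,1/2)$, so the first estimate in \eqref{claims} fails. The second fails by Theorem \ref{thm:smooth}.

More generally, suppose that $h_\Gamma\gtrsim h^{1+2\kappa_0}$ with $0<\kappa_0\le1/2$. Then \eqref{intro:upper} gives the order $1-1/p-\kappa_0$. By \eqref{family}, the family $\cF(\kappa,\varepsilon)$ satisfies this hypothesis whenever $\kappa<\kappa_0$ and $\varepsilon$ is small. Hence no larger exponent is valid for all shape regular families with $h_\Gamma\gtrsim h^{1+2\kappa_0}$.

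The minimum angle of $\cF(\kappa,\varepsilon)$ is not computed here, and it tends to zero with $\varepsilon$. We have not shown that a single shape regular family admits no positive order for $L_2$ data. The lower bounds also make no assertion about meshes generated by bisection or about conforming elements.
\end{remark}

\end{document}
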